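\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hF}{\widehat F}

\title{A Short Proof that Gradient Descent\\ Agnostically Learns Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
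We give a short, self-contained proof of the soft margin guarantees of Frei, Cao and Gu for gradient descent on convex surrogates, including the error bound $\tilde O(\opt^{1/2})+\eps$ for log-concave isotropic distributions. The proof uses no bound on the norm of the iterates, no uniform convergence, and no tail inequality other than Markov's. They are replaced by a one-paragraph counting argument, adapted from work of Nguyen-Cung and Nguyen on stability. We also show that the original full-batch theorem is false without an early stopping condition. All of its corollaries satisfy that condition.
\end{abstract}

\section{Introduction}
We revisit the classification error of halfspaces trained by gradient descent when the labels are arbitrary. For a distribution $\mathcal D$ of pairs $(x,y)\in\R^d\times\{\pm1\}$ and a convex, decreasing, $L$-Lipschitz loss $\ell\ge0$, write
\[
\err(w):=\P(\sgn(w^\top x)\ne y),\qquad \opt:=\min_{\norm w=1}\err(w),\qquad F(w):=\E\,\ell(yw^\top x).
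\]
Gradient descent works with $\hF$, the empirical version of $F$ on $n$ samples, and we want to compare the error of its output with $\opt$.

\citet{fcg} made this comparison through a \emph{soft margin function} $\phi(\gamma)$, an upper bound on $\P(|\bar v^\top x|\le\gamma)$ for an optimal unit vector $\bar v$. Put $V=\gamma^{-1}\ell^{-1}(\eps_2)$. Their main result (Theorem~5.2) says that if $\ell$ is smooth and $\norm x\le B_X$, then after $T=\frac43V^2/(\eta\eps_1)$ steps of size $\eta$,\footnote{Their theorem statements print $[\ell^{-1}(\eps_2)]^{-2}$ in $T$. Their proofs use $[\ell^{-1}(\eps_2)]^{2}$, and so do we.} with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\err(w_T)\le\ell(0)^{-1}\Big[(1+LB_XV)\opt+\phi(\gamma)+\eps_1+\eps_2+O(Vn^{-1/2})\Big].
\end{equation}
A companion result for online SGD (their Theorem~5.10) covers unbounded distributions.

The hard part of \eqref{eq:main} is passing from $\hF(w_T)$ to $F(w_T)$. The original proof confines the iterates to a ball and then imports a Rademacher bound for that ball, which rests on symmetrization, the contraction lemma and McDiarmid's inequality. We use instead two elementary facts, both proved below.
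\begin{enumerate}
\item \textbf{A stable algorithm cannot recognize its training set.} Pair each training point with a fresh point, and guess which is which by a noisy comparison of their losses. A union bound shows that all $n$ guesses are right with probability at most $2\cdot2^{-n}$. This controls the generalization gap, relative to a fixed $v$, up to a term proportional to $\norm{w_T-v}^2$.
\item \textbf{Gradient descent cancels that term.} The textbook convergence proof produces $\norm{w_T-v}^2$ with the opposite sign. So we never need to know how large $w_T$ is.
\end{enumerate}
Table~\ref{table} compares this with the other routes we know.

The original statements need two corrections. First, \eqref{eq:main} is asserted for all $\eps_1>0$, but it is false as $\eps_1\to0$ with $n$ fixed, because gradient descent overfits (Appendix~\ref{app}). We prove it as stated whenever $n\ge L^2B_X^2V^2\log(2/\delta)/\eps_1^2$, which is the sample size assumed in all of its corollaries. For smaller $\eps_1$ we prove the same bound at an explicit earlier iterate. Second, the derivation of the SGD bound drops a factor. Restoring it replaces $\log(1/\opt)$ by $\log(e/\opt)$ and changes no rate (Remark~\ref{rem:factor}).

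\begin{table}[t]
\centering
\caption{Routes from the empirical risk of gradient descent to its population risk.}\label{table}
\smallskip
\begin{tabular}{p{4.9cm}p{2.7cm}p{7.4cm}}
\toprule
Analysis & Output & Ingredients\\
\midrule
\citet{fcg} & Last iterate & Norm bound on the iterates (not valid in general); Rademacher bound on a ball\\
\addlinespace
\citet{als} & Clipped average & Concentration of the trajectory; Rademacher bound on a distribution-dependent ball\\
\addlinespace
\citet{hrs} with \citet{nna} & Last iterate, bounded loss & Stability; fixed point count; double centering; Poincar\'e and McDiarmid inequalities; transfer from the cube to product spaces\\
\addlinespace
This paper & Last iterate & Stability; fixed point count on paired samples\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} describes the ideas we borrow. Section~\ref{sec:soft} bounds the surrogate risk of a multiple of $\bar v$, Section~\ref{sec:surrogate} shows that gradient descent does nearly as well, and Section~\ref{sec:zeroone} combines the two.

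\section{Related Work}\label{sec:related}
The plan of comparing gradient descent with a multiple of $\bar v$ is due to \citet{fcg}, and we keep it. Lemma~\ref{lem:soft} and the proof of Theorem~\ref{thm:unbounded} are condensed forms of their arguments. Our contribution is the proof in Section~\ref{sec:surrogate}. \citet{ji} showed that the rate $\opt^{1/2}$ is tight for the logistic loss on a class of well-behaved distributions. They also gave another proof of the upper bound, for projected gradient descent and under density bounds on two-dimensional marginals. For unprojected gradient descent, \citet{smr} obtain risk bounds from concentration of gradients. \citet{als} do so by tracking the population trajectory, and their analysis allows non-smooth losses.

The stability of gradient methods on smooth convex losses, Lemma~\ref{lem:gd}(b), is from \citet{hrs}. Lemma~\ref{lem:gd}(a) is standard, and \citet{paik} emphasize the value of keeping its distance term. General high-probability bounds for stable algorithms were proved with extra factors of $\log n$ by \citet{fv} and \citet{bkz}, and without them by \citet{nna,nnb}.

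Our Lemma~\ref{lem:count} is a variant of Lemma~3 of \citet{nna}. Reading a sum of products as an expected number of fixed points, and bounding competing fixed points by their Hamming distance, are their ideas. They use uniform thresholds, which require bounded functions, and apply the lemma to doubly centered terms. We use logistic thresholds, which require no boundedness, and apply the lemma directly to the losses. This removes the other steps of their proof. The paired sample is the classical ghost sample, in the form used by \citet{sz}. Cancelling a variance against a negative quadratic term is a familiar source of fast rates \citep{lrs,kz}.

\subsection{Notation}
Put $z=yx$ and $u_-=\max(-u,0)$. Throughout, $\ell:\R\to[0,\infty)$ is convex, non-increasing and $L$-Lipschitz, with $0<\ell(0)\le1$. It is $H$-smooth if $\ell'$ is $H$-Lipschitz. A mistake implies $w^\top z\le0$, so
\begin{equation}\label{eq:markov}
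\ell(0)\,\err(w)\le F(w).
\end{equation}
Both algorithms start at $w_0=0$. \emph{Gradient descent} sets $w_{t+1}=w_t-\eta\nabla\hF(w_t)$, where $\hF(w)=\frac1n\sum_i\ell(w^\top z_i)$ for an i.i.d.\ sample. \emph{Online SGD} replaces $\nabla\hF(w_t)$ by a subgradient of $w\mapsto\ell(w^\top z_t)$ at $w_t$, for a fresh sample $z_t$. We call $x$ \emph{$C_m$-sub-exponential} if $\P(|w^\top x|\ge t)\le e^{-t/C_m}$ for all unit $w$ and all $t>0$.

\section{Soft Margins Control the Surrogate Risk}\label{sec:soft}
Fix a unit vector $\bar v$ with $\err(\bar v)=\opt$, a width $\gamma>0$, and any $\phi(\gamma)\ge\P(|\bar v^\top x|\le\gamma)$. Fix $\eps_2\ge0$ such that $\ell^{-1}(\eps_2):=\inf\{t:\ell(t)\le\eps_2\}$ is positive and finite. Set $V=\gamma^{-1}\ell^{-1}(\eps_2)$, so that $\ell(V\gamma)\le\eps_2$. One pointwise inequality handles both bounded and unbounded distributions.

\begin{lemma}\label{lem:soft}
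Let $M=B_X$ if $\norm x\le B_X$ a.s., or $M=C_m\log(e/\opt)$ if $x$ is $C_m$-sub-exponential (with $M\cdot\opt=0$ if $\opt=0$). Then
\[
F(V\bar v)\le(1+LMV)\opt+\phi(\gamma)+\eps_2.
\]
\end{lemma}
\begin{proof}
Let $u=\bar v^\top z$. Since $\ell$ is non-increasing and $L$-Lipschitz with $\ell(0)\le1$,
\[
\ell(Vu)\le\eps_2+\mathbf 1(u\le\gamma)+LVu_-.
\]
Take expectations. We have $\P(u<0)\le\opt$, so $\P(u\le\gamma)\le\opt+\phi(\gamma)$. In the bounded case $\E u_-\le B_X\opt$. In the sub-exponential case $\E u_-\le\int_0^\infty\min(\opt,e^{-t/C_m})\,dt=C_m\opt\log(e/\opt)$.
\end{proof}

\section{Gradient Descent Competes with Every Fixed Vector}\label{sec:surrogate}
In this section $\norm x\le B_X$ a.s., $\ell$ is $H$-smooth, and $0<\eta\le H^{-1}B_X^{-2}$. We abbreviate $G=LB_X$ and $\tau=\eta T$.

\begin{theorem}\label{thm:surrogate}
For any $v\in\R^d$, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ gradient descent satisfies
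\[
F(w_T)\le F(v)+\frac{\norm v^2}{2\tau}+\frac{72\,G^2\tau\log(2/\delta)}n.
\]
\end{theorem}

We start with two standard deterministic facts. If $f$ is convex and $g$ is a subgradient at $w$, expanding the square gives
\begin{equation}\label{eq:step}
\norm{w-\eta g-v}^2\le\norm{w-v}^2-2\eta\big(f(w)-f(v)\big)+\eta^2\norm g^2.
\end{equation}

\begin{lemma}\label{lem:gd}
(a) $\hF(w_T)-\hF(v)+\norm{w_T-v}^2/(2\tau)\le\norm v^2/(2\tau)$.

(b) Replacing $r$ of the $n$ samples moves $w_T$ by at most $2G\tau r/n$.
\end{lemma}
\begin{proof}
(a) As $\nabla\hF$ is $\eta^{-1}$-Lipschitz, Taylor's formula gives $\hF(w_{t+1})\le\hF(w_t)-\frac\eta2\norm{\nabla\hF(w_t)}^2$. Hence $\hF(w_T)\le\hF(w_t)-\frac\eta2\norm{\nabla\hF(w_t)}^2$ for all $t<T$, and \eqref{eq:step} yields $\norm{w_{t+1}-v}^2\le\norm{w_t-v}^2-2\eta(\hF(w_T)-\hF(v))$. Sum over $t<T$.

(b) We have $\nabla\hF(w)-\nabla\hF(w')=A(w-w')$ with $A=\frac1n\sum_ic_iz_iz_i^\top$, where each $c_i\in[0,H]$ is a difference quotient of $\ell'$. Since $0\preceq\eta A\preceq I$, the update map is $1$-Lipschitz. Replacing $r$ samples changes this map by at most $2\eta Gr/n$ at every point, and there are $T$ steps.
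\end{proof}

Next comes the counting argument. Let $s(t)=1/(1+e^{-t})$.

\begin{lemma}\label{lem:count}
Suppose $a_1,\dots,a_n:\{\pm1\}^n\to\R$ satisfy $|a_i(\sigma)-a_i(\sigma')|\le r/(9n)$ whenever $\sigma$ and $\sigma'$ differ in $r$ coordinates. Then
\[
\sum_{\sigma\in\{\pm1\}^n}\ \prod_{i=1}^ns\big(\sigma_ia_i(\sigma)\big)\le2.
\]
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent with distribution function $s$. Call $\sigma$ \emph{fixed} if $\sigma_i\xi_i<\sigma_ia_i(\sigma)$ for all $i$. The $\xi_i$ are symmetric, so the product above is the probability that $\sigma$ is fixed. Condition on this event, under which the $\xi_i$ remain independent. For a point $\sigma'$ at distance $r$ to be fixed too, each of the $r$ differing coordinates must satisfy
\[
\sigma_i\xi_i>\sigma_ia_i(\sigma')\ge\sigma_ia_i(\sigma)-r/(9n).
\]
Each does so with conditional probability at most $r/(9n)$, because $\log s$ is $1$-Lipschitz and hence $1-s(t-b)/s(t)\le b$ for $b\ge0$. So some other point is fixed with conditional probability at most
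\[
\sum_{r=1}^n\binom nr\Big(\frac r{9n}\Big)^r\le\sum_{r\ge1}\Big(\frac e9\Big)^r<\frac12.
\]
Thus $\P(\sigma\text{ is fixed})\le2\,\P(\sigma\text{ is the only fixed point})$, and the latter events are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
The excess loss $h(w,z)=\ell(w^\top z)-\ell(v^\top z)$ is $G$-Lipschitz in $w$ and vanishes at $w=v$. Draw $2n$ independent samples $z_i^+,z_i^-$, and let $w^\sigma$ be the $T$th iterate on the sample $(z_i^{\sigma_i})_{i\le n}$. Define
\[
a_i(\sigma)=\lambda\big[h(w^\sigma,z_i^-)-h(w^\sigma,z_i^+)\big],\qquad\lambda=\frac1{36\,G^2\tau}.
\]
By Lemma~\ref{lem:gd}(b), changing $r$ signs changes $a_i$ by at most $\lambda\cdot2G\cdot2G\tau r/n=r/(9n)$, so Lemma~\ref{lem:count} applies. Swapping $z_i^+$ and $z_i^-$ wherever $\sigma_i=-1$ shows that the $2^n$ products in that lemma have the same expectation. Writing $w_T$ and $a_i$ for the values at $\sigma=(1,\dots,1)$, we conclude that $\E\prod_i2s(a_i)\le2$.

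Now $2s(t)=e^{t/2}/\cosh(t/2)\ge e^{t/2-t^2/8}$. Also $|a_i|\le2\lambda G\norm{w_T-v}$, so $a_i^2/8\le\frac\lambda2\norm{w_T-v}^2/(2\tau)$. Using this and then Lemma~\ref{lem:gd}(a),
\begin{align*}
\frac2{\lambda n}\log\prod_i2s(a_i)
&\ge\frac1n\sum_ih(w_T,z_i^-)-\Big[\hF(w_T)-\hF(v)+\frac{\norm{w_T-v}^2}{2\tau}\Big]\\
&\ge\frac1n\sum_ih(w_T,z_i^-)-\frac{\norm v^2}{2\tau}.
\end{align*}
The $z_i^-$ are independent of $w_T$, so Jensen's inequality in these variables gives
\[
\E\exp\Big(\frac{\lambda n}2\Big[F(w_T)-F(v)-\frac{\norm v^2}{2\tau}\Big]\Big)\le2.
\]
Markov's inequality completes the proof.
\end{proof}

\section{Gradient Descent Achieves Small Classification Error}\label{sec:zeroone}
We now take $v=V\bar v$, with $\bar v,\gamma,\eps_2$ and $V$ as in Section~\ref{sec:soft}.

\subsection{Bounded Distributions}

\begin{theorem}\label{thm:bounded}
Let $\norm x\le B_X$ a.s., let $\ell$ be $H$-smooth, and let $0<\eta\le H^{-1}B_X^{-2}$. Let $\eps_1>0$ and $\delta\in(0,1)$ be arbitrary, and put\footnote{Like \citet{fcg}, we treat $T$ as an integer. Rounding it up adds at most $72L^2\log(2/\delta)/(Hn)$ inside the bracket.}
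\[
\rho=LB_XV\sqrt{\frac{\log(2/\delta)}n},\qquad T=\frac{4V^2}{3\eta\max(\eps_1,\rho)}.
\]
Then, with probability at least $1-\delta$, gradient descent satisfies
\[
\err(w_T)\le\ell(0)^{-1}\Big[(1+LB_XV)\opt+\phi(\gamma)+\eps_1+\eps_2+97\rho\Big].
\]
\end{theorem}
\begin{proof}
The last two terms in Theorem~\ref{thm:surrogate} sum to $\frac38\max(\eps_1,\rho)+96\rho^2/\max(\eps_1,\rho)\le\eps_1+97\rho$. Apply \eqref{eq:markov} and Lemma~\ref{lem:soft}.
\end{proof}

For $\eps_1\ge\rho$ this is exactly \eqref{eq:main}, and it allows step sizes beyond the original limit $\frac25H^{-1}B_X^{-2}$. For $\eps_1<\rho$ it is the same bound at an earlier, deterministic time.

\subsection{Unbounded Distributions}
Online SGD sees each sample once, so it needs no counting argument.

\begin{theorem}\label{thm:unbounded}
Let $x$ be $C_m$-sub-exponential with $\E\norm x^2\le B_X^2$. Let $\eps_1>0$, $0<\eta\le\eps_1L^{-2}B_X^{-2}$ and $T\ge V^2/(\eta\eps_1)$. Then on average over $t<T$, and hence for some $t<T$, online SGD satisfies
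\[
\E\,\err(w_t)\le\ell(0)^{-1}\Big[\big(1+LC_mV\log(e/\opt)\big)\opt+\phi(\gamma)+\eps_1+\eps_2\Big].
\]
\end{theorem}
\begin{proof}
Apply \eqref{eq:step} at $w_t$ with $f(w)=\ell(w^\top z_t)$, for which $\E\norm g^2\le L^2B_X^2$. Since $z_t$ is independent of $w_t$, taking expectations and summing gives
\[
\frac1T\sum_{t<T}\E F(w_t)\le F(v)+\frac{V^2}{2\eta T}+\frac{\eta L^2B_X^2}2\le F(v)+\eps_1.
\]
Apply \eqref{eq:markov} and Lemma~\ref{lem:soft}.
\end{proof}

\begin{remark}\label{rem:factor}
In \citet[Theorem~5.10]{fcg} the coefficient of $\opt$ is printed as $1+C_m+LC_mV\log(1/\opt)$. The middle term comes from the first display in the proof of their Lemma~5.9, where the tail expectation loses its factor $LV$. With that factor restored, their coefficient equals ours, and we claim only this corrected form. The lemma is false without it. Take the hinge loss, $d=1$, $|x|$ exponential with mean $C_m$, and $y=\sgn(x)$ flipped exactly when $|x|>C_m\log(1/\opt)$, where $0<\opt<1/2$. Then $F(V\bar v)\ge VC_m\opt\log(e/\opt)$, which exceeds the printed bound for large $V$.
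\end{remark}

The rates in terms of $\opt$ alone follow by choosing $\gamma$.

\begin{corollary}\label{cor}
Let $\ell$ be the logistic loss, $0<\opt\le1/2$, $\Lambda=\log(e/\opt)$ and $\eps>0$. In each case below the error is at most $(2\opt+R)/\log2+\eps$.
\begin{enumerate}
\item If $\norm x\le B_X$ and $|\bar v^\top x|\ge\bar\gamma>0$ a.s., take $\gamma=\bar\gamma/2$ and $R=2B_X\bar\gamma^{-1}\opt\log(1/\opt)$.
\item If $\norm x\le B_X$ a.s.\ and $\phi(\gamma)\le C_0\gamma^p$ on $[0,1]$, take $\gamma=\opt^{1/(1+p)}$ and $R=(C_0+B_X\Lambda)\opt^{p/(1+p)}$.
\item If $x$ is $C_m$-sub-exponential, $\E\norm x^2\le B_X^2$, and $\bar v^\top x$ has density at most $U$, take $\gamma=\Lambda(C_m\opt/U)^{1/2}$ and $R=3\Lambda(UC_m\opt)^{1/2}$.
\end{enumerate}
The number of steps is $O(\Lambda^2\gamma^{-2}\eta^{-1}\eps^{-1})$. In cases 1 and 2 the bound holds with probability at least $1-\delta$ for gradient descent with $\eta\le4B_X^{-2}$ and $n=\Omega(B_X^2\Lambda^2\gamma^{-2}\eps^{-2}\log(2/\delta))$. In case 3 it holds in expectation for a uniformly chosen iterate of online SGD with $\eta\le\eps B_X^{-2}/3$.\footnote{Their Corollary~5.11 prints $C_m/U$ in the error bound. Substituting the $\gamma$ chosen in its proof gives $C_mU$, as here.}
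\end{corollary}
\begin{proof}
Here $L=1$, $H=1/4$ and $\ell(t)\le e^{-t}$. Take $\eps_2=\opt$, so that $V\le\gamma^{-1}\log(1/\opt)$. Take $\eps_1=\eps/3$ and, in cases 1 and 2, $n$ large enough that $97\rho\le\eps_1$. Substitute $\phi(\gamma)=0$, $C_0\gamma^p$ and $2U\gamma$ respectively into Theorems~\ref{thm:bounded} and~\ref{thm:unbounded}.
\end{proof}

For a log-concave isotropic distribution, $\E\norm x^2=d$, and $\bar v^\top x$ has density at most $1$ and satisfies $\P(|\bar v^\top x|>t)\le e^{1-t}$ \citep[Section~5]{lv}. The prefactor $e$ only changes $\log(e/\opt)$ to $\log(e^2/\opt)$ in the integral of Lemma~\ref{lem:soft}, so case 3 gives error $\tilde O(\opt^{1/2})+\eps$. Our proofs use only $\err(\bar v)\le\opt$. For $\eps\le1/2$ we may therefore replace $\opt$ by $\max(\opt,\eps^3)$ at a cost of $O(\eps)$, which makes the time and sample size polynomial in $d$ and $1/\eps$.

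\section{Conclusion and Future Work}
The soft margin guarantees follow from a pointwise bound on the loss, two standard facts about gradient descent, and one union bound. Two questions remain. We do not know how far $\eps_1$ can fall below the scale $\rho$ before \eqref{eq:main} fails for the last iterate. And since Lemma~\ref{lem:gd} uses smoothness, it would be interesting to find an equally short analysis of full-batch descent on the hinge loss.

\appendix
\section{Early Stopping Is Necessary}\label{app}
Nothing above depends on this appendix. It shows that \eqref{eq:main} cannot hold for all $\eps_1>0$. The gap in the original proof is in Lemma~E.1 of \citet{fcg}, which asserts $\norm{w_t-v}\le\norm{w_0-v}$ but proves it only when $\hF(v)\le\hF(w_T)$.

We use Theorem~3 of \citet{soudry} in the following form. On a linearly separable sample with $\norm{z_i}\le B_X$, gradient descent on the logistic loss with $0<\eta\le4B_X^{-2}$ converges in direction to the minimum norm solution of the inequalities $w^\top z_i\ge1$.

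\begin{proposition}
Let $\ell$ be the logistic loss, $0<\eta\le2$, $0<p\le1/5$ and $n\ge2/p$. There is a distribution with $\norm x\le\sqrt2$, $\opt=p$ and $|\bar v^\top x|=1$ a.s., and a number $T_0$, such that with probability at least $3/4$ we have $\err(w_T)\ge2/5$ for all $T\ge T_0$.
\end{proposition}
\begin{proof}
Let $m=5n^2$, let $e_0,\dots,e_m$ be the standard basis of $\R^{m+1}$, and let $\zeta$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$. Put $z=e_0+\zeta$ (a clean point) with probability $1-p$, and $z=-e_0+\zeta/n$ (a noisy point) otherwise. Let $y$ be an independent uniform sign and $x=yz$.

The vector $\bar v=e_0$ has error $p$. To see that it is optimal, take any $w$, put $b=w^\top e_0$, and condition on $\zeta\in\{\pm e_j\}$. If $b>|w^\top e_j|$, both noisy points are misclassified. Otherwise one of the two clean points has $w^\top z\le0$, and the conditional error is at least $(1-p)/4\ge p$. If $b<0$, that clean point has $w^\top z<0$ for every $j$, so $\err(w)\ge(1-p)/2\ge2/5$.

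With probability at least $1-e^{-2}-1/10>3/4$, the sample contains $k\ge1$ noisy points and uses $n$ distinct indices $j$. It is then separable. For a given $b$, the least value of $\norm w^2$ subject to $w^\top z_i\ge1$ for all $i$ is
\[
b^2+(n-k)\max(1-b,0)^2+kn^2\max(1+b,0)^2.
\]
This convex function has derivative $2kn^2-2(n-k)>0$ at $b=0$, so its minimizer is negative. Hence $w_T^\top e_0<0$ for all large $T$. There are finitely many possible samples, so one $T_0$ serves for all of them.
\end{proof}

For this distribution take $\gamma=\delta=1/2$, $\phi(\gamma)=0$ and $\eps_2=p$. The right side of \eqref{eq:main} is then $O\big((p+n^{-1/2})\log(1/p)+\eps_1\big)$. Choosing $p$ small, and then $\eps_1$ small enough that $T\ge T_0$, contradicts the proposition.

\end{document}
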